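# What a clock is worth: finding duplicates deterministically in several passes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stream of length $n>m$ over the alphabet $[m]$ contains a duplicate. Gopalan and Radhakrishnan showed that a deterministic algorithm with a read-only clock can find one in a single pass and logarithmic space, provided $n\ge 2^m$. We ask how much shorter the stream can be when $k$ passes are allowed. For all $k\ge2$ and $m<n\le 2^m$, we show that the optimal deterministic space with a clock is
$$\min\left\{m^{1/k},\ (m/\log n)^{1/(k-1)}\right\}$$
up to a factor $O(\log m)$. In particular, with a constant number of passes and polylogarithmic space, the stream must still have length $2^{m/\mathrm{polylog}\,m}$. Our lower bound improves Tarui's bound for $n=m+1$ from $\Omega(m^{1/(2k-1)})$ to $\Omega(m^{1/k})$, and extends it to every length up to $2^{m^{1/k}}$. The main tool is an Isolation Lemma for the critical elements of a randomly perturbed conjunction of monotone functions.

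## 1 Introduction

By the pigeonhole principle, a stream that is longer than its alphabet repeats a symbol. We study the memory that a deterministic algorithm needs to name such a symbol.

**PROBLEM 1.** FINDDUPLICATE: *Given a stream of $n$ symbols from $[m]$, where $n>m\ge 2$, output a symbol that occurs at least twice.*

Two resources are known to reduce the space below the $m$ bits of a bit-vector. The first is passes: with $k$ of them, about $m^{1/k}$ bits suffice. The second, discovered by Gopalan and Radhakrishnan [GR09], is the length of the stream. Suppose the algorithm has a *clock*, which shows its position in the stream and is not charged to its space. Then one pass and $\log m+O(1)$ bits suffice as soon as $n\ge2^m$.

How do these resources combine? In one pass, a bit of the clock is as useful as a bit of memory: the space $s$ must satisfy $s+\log n\ge m$, and this is nearly sufficient. If the same were true in each of $k$ passes, logarithmic space would suffice at length about $2^{m^{1/k}}$. We show that the clock can replace the memory of only one pass. Up to logarithmic factors, the trade-off for fixed $k$ is
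$$s^{k-1}(s+\log n)\approx m .$$

### 1.1 Related work

The problem is due to Muthukrishnan [Mut05]. The known bounds are as follows.

**Deterministic:** Repeatedly narrowing an interval of the alphabet gives a $k$-pass algorithm with space $O(m^{1/k}\log m)$; see [GR09, GGMW20]. For $n=m+1$, Tarui [Tar07] proved a lower bound of $\Omega(m^{1/(2k-1)})$, using the Karchmer–Wigderson game [KW90] for majority. He asked whether logarithmic space and constantly many passes suffice when $n$ is $2m$, $m^2$ or $\mathrm{poly}(m)$ [Tar07, Tar12].

Tarui's reduction splits the stream between two players. It cannot give the exponent $1/k$, because the players can narrow the interval with each of their $2k-1$ messages. It gives nothing for $n>2m$, because one player then holds a duplicate.

For one pass, [GR09] prove a lower bound of $m-\log n$ with a clock, and of $\Omega(m)$ without a clock for algorithms that are correct on all sufficiently long streams. Razborov, Wigderson and Yao [RWY02] prove related bounds for restricted read-once branching programs with arbitrarily many pigeons. One-pass lower bounds for approximate counting with a clock appear in [ABJ+22, Wan24].

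**Randomized:** The one-pass bound $O(\log^3m)$ of [GR09] was improved to $O(\log^2m)$ by Jowhari, Sağlam and Tardos [JST11], who showed this to be optimal for $n=m+1$. Kapralov *et al.* [KNP+17] studied the dependence on the failure probability. Goldwasser *et al.* [GGMW20] proved a one-pass lower bound for pseudo-deterministic algorithms at $n=3m/2$.

### 1.2 Our results

All algorithms below are deterministic, and every pass reads the stream from left to right. Logarithms are to base 2. Constants are absolute unless a subscript indicates otherwise.

**THEOREM 1.** *Let $k\ge2$, $m<n\le2^m$ and $M=\min\{m^{1/k},(m/\log n)^{1/(k-1)}\}$. The least space of a $k$-pass algorithm with a clock for FINDDUPLICATE is $\Omega(M)$ and $O(M\log m)$.*

This follows from two sharper statements, valid for all $k\ge 2$ and $n>m$. Given a space bound $s$, put
$$D=\max\left\{2,\ \frac{m}{s+\log n}\right\}.$$

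**THEOREM 2.** *If a $k$-pass algorithm with a clock solves FINDDUPLICATE in space $s$, then*
$$s\ \ge\ c\,(D/\log D)^{1/(k-1)}\log D,\qquad\text{where } c=2^{-14}.$$

**THEOREM 3.** *There is a constant $C$ such that, whenever $s\ge C\,(D^{1/(k-1)}\log D+\log m)$, some $k$-pass algorithm with a clock solves FINDDUPLICATE in space $s$.*

Every algorithm needs $s\ge\log m$, so the two conditions differ by a factor $O((\log D)^{1/(k-1)})$. We leave this factor open. Solving for $n$ answers the question we began with.

**COROLLARY 4.** *For each $k\ge2$ there are constants $c_k,C_k>0$ such that the following holds for $C_k\log m\le s\le c_km^{1/k}$. The least length $n$ at which a $k$-pass algorithm with a clock solves FINDDUPLICATE in space $s$ satisfies*
$$\Omega_k\left(\frac{m(\log s)^{k-2}}{s^{k-1}}\right)\le\log n\le O_k\left(\frac{m(\log s)^{k-1}}{s^{k-1}}\right).$$

If the stream is not too long, or if there is no clock, interval narrowing is nearly optimal. We call an algorithm without a clock *uniform*.

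**THEOREM 5.** *Let $k\ge2$ and $t=(m/\log^2m)^{1/k}\log m$. A $k$-pass algorithm for FINDDUPLICATE needs space $\Omega(t)$ in each of the following cases:*

*(a) it has a clock and $\log n\le 3kt$;*

*(b) it is uniform and, for some $n_0$, is correct on all streams of length at least $n_0$.*

Interval narrowing uses space $O(t(\log m)^{1/k})$ (see Lemma 6.1). Hence Theorem 5 is tight up to a constant factor once $k\ge\log\log m$.

### 1.3 Sketch of the lower bound

An adversary builds the stream one symbol at a time. It fixes a random set $U\subseteq[m]$. It tries to ensure that the algorithm is never certain of a duplicate, and that every symbol the algorithm is certain to have seen lies in $U$. If it can do this for $U-\{a\}$ at time $i$, then it can append $a$ and do it for $U$ at time $i+1$. So it gets stuck only when every element of $U$ is *critical*, meaning that it cannot be dropped.

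1. With one pass, getting stuck means that some state is certain of exactly the set $U$. There are only $n2^s$ pairs of a time and a state, so this is unlikely unless $s+\log n$ is about $m$. Labelling states by what they guarantee is the method of [Tar07, GR09]. Wang [Wan24] uses a similar argument, in which a point makes progress unless it is the lower corner of a label.

2. With two passes, the adversary does not know the state $q$ in which the second pass will begin, and must be prepared for all $2^s$ possibilities. Its invariant becomes a conjunction over $q$. Each conjunct may have few critical elements, and yet together they may cover $U$.

To handle the conjunction, we give each $q$ an *allowance*: a random set of further symbols of which the algorithm may become certain. The allowances come from a decreasing chain of sets, and each $q$ stops at an independent, geometrically distributed position in the chain. A start state $q$ does not change as the stream grows, so appending a symbol still preserves the invariant.

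Now consider a conjunct with many critical elements. It would probably have failed had it moved one more step down the chain, so it must have stopped at just the right moment. Many such coincidences are unlikely. As a result, about $s+\log n$ conjuncts account for nearly all the critical elements. We repeat the argument in each later pass, for the selected conjuncts only. Each costs $O(s)$ bits to describe, so each further pass costs a factor $O(s)$, and $\log n$ is paid only once.

## 2 Preliminaries

A *$k$-pass algorithm with a clock* that uses space $s$ has a set $Q$ of at most $2^s$ states, a start state $q_1$, and a transition map $\delta_{j,i}:Q\times[m]\to Q$ for each pass $j$ and position $i$. If pass $j<k$ ends in state $r$, the next pass starts in a state $\mathrm{next}_j(r)$. If pass $k$ ends in state $r$, the output is $\mathrm{ans}(r)$. All these maps are arbitrary. The algorithm is *uniform* if $\delta_{j,i}$ does not depend on $i$. The $m$ constant streams require different answers, so $s\ge\log m$.

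**DEFINITION 1. (CRITICAL ELEMENTS)** For a monotone Boolean function $f$ on sets, let
$$\mathrm{crit}(f,X)=\{a\in X: f(X-\{a\})=0\}.$$

We will use the following fact:
$$X'\subseteq X\ \text{ and }\ f(X')=1\quad\Longrightarrow\quad \mathrm{crit}(f,X)\subseteq\mathrm{crit}(f,X').\tag{2.1}$$
Indeed, if $f(X-\{a\})=0$, then $X'\not\subseteq X-\{a\}$, so $a\in X'$. Also $f(X'-\{a\})=0$ by monotonicity.

## 3 Isolating the Critical Conjuncts

Let $(f_z)_{z\in Z}$ be a finite family of monotone Boolean functions on the subsets of a finite set $X_0$. Fix reals $g\ge2$ and $0<\varepsilon\le1$ and a positive integer $L$. Consider the following experiment.

**Step 1:** For $\ell=0,\dots,L-1$, obtain $X_{\ell+1}$ from $X_\ell$ by deleting each element independently, with a probability that depends only on $\ell$ and is at least $\varepsilon$.

**Step 2:** Independently of Step 1, give each $z$ an independent *rank* $\rho(z)\in\{0,1,\dots\}$ with $\Pr[\rho(z)\ge\ell]=(1-2^{-g})^\ell$.

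Call the outcome *satisfying* if $\rho(z)<L$ and $f_z(X_{\rho(z)})=1$ for all $z$. In that case write $S_z=\mathrm{crit}(f_z,X_{\rho(z)})$. The bounds in the next lemma depend neither on $|Z|$ nor on the complexity of the functions.

**LEMMA 3.1. (Isolation)** *Let $\lambda>0$. With probability at least $1-2^{-\lambda}$, either the outcome is not satisfying, or there is a set $Z'\subseteq Z$ with*
$$|Z'|\le\frac{2\lambda}{g}\qquad\text{and}\qquad\Big|\bigcup_{z\in Z}S_z-\bigcup_{z\in Z'}S_z\Big|\le\frac{2\lambda}{\varepsilon}.$$

*Proof:* Let $Z_\ell=\{z:\rho(z)\ge\ell\}$, and let $\mathcal H_\ell$ be the history $(X_0,Z_0,\dots,X_\ell,Z_\ell)$. Given $\mathcal H_\ell$, each member of $Z_\ell$ passes to $Z_{\ell+1}$ with probability $1-2^{-g}$, independently of the other members and of the deletions.

Fix an order on $Z$. For $\ell<L$ and $z\in Z_\ell$, let $P_{\ell,z}$ consist of those $a$ for which $z$ is the first member of $Z_\ell$ with $a\in\mathrm{crit}(f_z,X_\ell)$. For fixed $\ell$, these sets are disjoint and determined by $\mathcal H_\ell$. Put
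$$w_\ell=\sum_{z\in Z_\ell}\min\{g,\ \varepsilon|P_{\ell,z}|\}.$$
Let $E_\ell$ be the event that $P_{\ell,z}\subseteq X_{\ell+1}$ for every $z\in Z_{\ell+1}$.

The function $\varphi(x)=\log\big(2^{-g}+(1-2^{-g})2^{-x}\big)$ is convex and decreasing, with $\varphi(0)=0$ and $\varphi(g)\le1-g\le-g/2$. Hence $\varphi(x)\le-\frac12\min\{g,x\}$ for all $x\ge0$. Since the sets $P_{\ell,z}$ are disjoint and $1-\varepsilon\le2^{-\varepsilon}$,
$$\Pr[E_\ell\mid\mathcal H_\ell]\le\prod_{z\in Z_\ell}\Big(2^{-g}+(1-2^{-g})(1-\varepsilon)^{|P_{\ell,z}|}\Big)\le2^{-w_\ell/2}.$$
The event $E_\ell$ is determined by $\mathcal H_{\ell+1}$. Conditioning on the histories one at a time gives
$$\mathbb E\Big[\prod_{\ell<L}\mathbf 1_{E_\ell}\,2^{w_\ell/2}\Big]\le1 .$$
By Markov's inequality, with probability at least $1-2^{-\lambda}$, either some $E_\ell$ fails or $\sum_\ell w_\ell\le2\lambda$.

Suppose that this holds and that the outcome is satisfying. By (2.1),
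$$P_{\ell,z}\subseteq S_z\subseteq X_{\rho(z)}\qquad\text{for all }\ell\le\rho(z).$$
So every $E_\ell$ occurs, and therefore $\sum_\ell w_\ell\le2\lambda$.

Let $Z'$ consist of those $z$ with $\varepsilon|P_{\ell,z}|\ge g$ for some $\ell$. Each contributes at least $g$ to $\sum_\ell w_\ell$, so $|Z'|\le2\lambda/g$. The sets $P_{\ell,z}$ cover $\bigcup_zS_z$, because each $S_z$ is covered at stage $\ell=\rho(z)$. Those with $z\in Z'$ lie inside $\bigcup_{z\in Z'}S_z$. Each of the others contributes $\varepsilon|P_{\ell,z}|$ to $\sum_\ell w_\ell$, so their total size is at most $2\lambda/\varepsilon$. ∎

## 4 The Lower Bound with a Clock

Fix a correct $k$-pass algorithm with space $s$.

**The adversary's invariant.** A *transcript* is a tuple $\tau=(r_1,q_2,r_2,\dots,q_k,r_k)$ of states. Let $W_i(\tau)$ be the set of words $w\in[m]^i$ such that, for every $j\in[k]$, pass $j$ started in $q_j$ is in state $r_j$ after reading $w$. We do not require any relation between $r_j$ and $q_{j+1}$.

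For $b\in[m]$, let $\mu_i(\tau,b)\in\{0,1,2\}$ be the least number of occurrences of $b$ in a word of $W_i(\tau)$, capped at 2. It equals 2 if $W_i(\tau)$ is empty. Three properties follow from the definitions.

* **(P1)** If $r_j=q_j$ for all $j$, then $\mu_0(\tau,b)=0$ for all $b$, since $W_0(\tau)$ contains the empty word.
* **(P2)** Let $\tau a$ be obtained from $\tau$ by replacing each $r_j$ with $\delta_{j,i+1}(r_j,a)$. Then $\mu_{i+1}(\tau a,b)\le\mu_i(\tau,b)+\mathbf 1_{a=b}$, since $w\in W_i(\tau)$ implies $wa\in W_{i+1}(\tau a)$.
* **(P3)** If $q_{j+1}=\mathrm{next}_j(r_j)$ for all $j<k$, then $\mu_n(\tau,\mathrm{ans}(r_k))=2$, since the algorithm outputs $\mathrm{ans}(r_k)$ on every stream in $W_n(\tau)$.

**DEFINITION 2. (SAFETY)** A transcript $\tau$ is *$X$-safe at time $i$* if $\mu_i(\tau,b)\le1$ for all $b\in X$ and $\mu_i(\tau,b)=0$ for all $b\notin X$.

An *allowance* is a map $\Gamma$ that assigns a subset of $[m]$ to each sequence $(q_2,\dots,q_k)$. A *node of depth $j$* is a prefix $\sigma=(r_1,q_2,\dots,q_j,r_j)$ of a transcript. Given $\Gamma$, we define monotone functions $F_{i,\sigma}$ in the manner of [KW90]. At depth $k$, let $F_{i,\sigma}(X)=1$ exactly when $\sigma$ is $(X\cup\Gamma(q_2,\dots,q_k))$-safe at time $i$. At smaller depths, let
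$$F_{i,\sigma}=\bigwedge_{q\in Q}\ \bigvee_{r\in Q}F_{i,(\sigma,q,r)}.$$

**LEMMA 4.1.** *Let $U\subseteq[m]$ be disjoint from every value of $\Gamma$. There are a time $i<n$ and a node $\sigma$ of depth 1 such that $F_{i,\sigma}(U)=1$ and $\mathrm{crit}(F_{i,\sigma},U)=U$.*

*Proof:* Let $F_i$ be the disjunction of $F_{i,\sigma}$ over the nodes of depth 1. Choosing $r_j=q_j$ at each disjunction shows that $F_0(U)=1$, by (P1). Choosing $q_{j+1}=\mathrm{next}_j(r_j)$ at each conjunction shows that $F_n(U)=0$, by (P3). Take $i$ with $F_i(U)=1$ and $F_{i+1}(U)=0$.

For a node $\sigma$, define $\sigma a$ as in (P2). We claim that for every $a\in U$,
$$F_{i,\sigma}(U-\{a\})\le F_{i+1,\sigma a}(U).\tag{4.1}$$
At depth $k$, the nodes $\sigma$ and $\sigma a$ have the same allowance, and it does not contain $a$. If the left side is 1, then $\mu_i(\sigma,a)=0$, and (P2) shows that the right side is 1. Smaller depths follow by induction, because the map $\sigma\mapsto\sigma a$ leaves every $q_j$ unchanged.

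Now take $\sigma$ of depth 1 with $F_{i,\sigma}(U)=1$. The right side of (4.1) is 0 for every $a\in U$, so every $a\in U$ is critical. ∎

**Choosing the allowance.** Fix reals $g_2,\dots,g_k\in[2,s]$, and put
$$L_j=\lceil ks\,2^{g_j}\rceil,\qquad\varepsilon_j=\frac1{4kL_j}.$$
Place each symbol of $[m]$ independently in one of the following sets:

* the set $B$, with probability $1/2$;
* the layer $Y_{j,\ell}$, with probability $\varepsilon_j$, for each $2\le j\le k$ and $1\le\ell\le L_j$;
* the set $U$, with the remaining probability, which exceeds $1/4$.

Write $Y_{j,>\ell}=\bigcup_{\ell'>\ell}Y_{j,\ell'}$. For every $2\le j\le k$ and every sequence $(q_2,\dots,q_j)$, choose an independent rank $\rho(q_2,\dots,q_j)$ as in Section 3, with parameter $g_j$. Set
$$\Gamma(q_2,\dots,q_k)=\bigcup_{j=2}^kY_{j,>\rho(q_2,\dots,q_j)}.\tag{4.2}$$

**Bounding the critical set.** We now show that, with positive probability, the critical set in Lemma 4.1 is small.

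**LEMMA 4.2.** *For all $g_2,\dots,g_k\in[2,s]$,*
$$m\le272\,k^2s\,(s+\log n)\sum_{j=2}^k2^{g_j}\prod_{l=2}^{j-1}\frac{8s}{g_l}.$$

*Proof:* We may assume $m\ge256$, so $s\ge8$. Define
$$N_1=1,\quad\lambda_1=2(s+\log n),\qquad N_j=\frac{2\lambda_{j-1}}{g_j},\quad\lambda_j=4sN_j\quad(2\le j\le k).$$
Then $\lambda_1\ge32$. Since $g_j\le s$, we also have $\lambda_j\ge8\lambda_{j-1}$ and $N_j\ge N_{j-1}$.

A *tree of depth $j$* is a tuple $(i,V_1,\dots,V_j)$ with $0\le i<n$, where $V_1$ consists of one node of depth 1 and, for $2\le l\le j$:

* $V_l$ is a set of at most $N_l$ nodes of depth $l$, each extending a node of $V_{l-1}$;
* distinct nodes of $V_l$ have distinct sequences $(q_2,\dots,q_l)$.

The collection of trees does not depend on the random choices. There are at most $n2^s=2^{\lambda_1/2}$ trees of depth 1. Given $V_{j-1}$, the set $V_j$ is a subset of size at most $N_j$ of a set of size at most $2^{2s}N_j$. With $x=2^{-2s}$, the number of such subsets is at most
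$$x^{-N_j}(1+x)^{N_j/x}\le(e\,2^{2s})^{N_j}\le2^{3\lambda_j/4}.$$
By induction, there are at most $2^{7\lambda_j/8}$ trees of depth $j$.

Next we associate an instance of Lemma 3.1 with each tree $(i,V_1,\dots,V_{j-1})$, for $2\le j\le k$. Condition on $B$, and on the layers $Y_{l,\ell}$ and the ranks $\rho(q_2,\dots,q_l)$ for all $l\ne j$. This determines $X_0=U\cup Y_{j,>0}$. The sets $X_\ell=U\cup Y_{j,>\ell}$ are then distributed as in Step 1 of Section 3, with $L=L_j$ and deletion probabilities at least $\varepsilon_j$.

Let $F'$ be defined like $F$, but with the $j$-th term of (4.2) omitted. The conditioning determines $F'$. Take $Z=V_{j-1}\times Q$. For $z=(\sigma,q)$ with $\sigma=(r_1,q_2,\dots,q_{j-1},r_{j-1})$, put
$$f_z=\bigvee_rF'_{i,(\sigma,q,r)},\qquad\rho(z)=\rho(q_2,\dots,q_{j-1},q).$$
Distinct $z$ give distinct sequences, so these ranks are independent. By construction,
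$$f_z(X\cup Y_{j,>\rho(z)})=\bigvee_rF_{i,(\sigma,q,r)}(X)\quad\text{for all }X.\tag{4.3}$$

We claim that the following four statements hold simultaneously with positive probability.

* **(a)** $|U|\ge m/8$.
* **(b)** Every rank $\rho(q_2,\dots,q_j)$ is less than $L_j$.
* **(c)** For every $2\le j\le k$ and every tree of depth $j-1$, the conclusion of Lemma 3.1 holds for its instance, with $\lambda=\lambda_{j-1}$.
* **(d)** For every tree of depth $k$, the set $K=\{b:\mu_i(\tau,b)\ge1\text{ for some }\tau\in V_k\}$ either meets $B$ or has size at most $\lambda_k$.

By the Chernoff bound, (a) fails with probability at most $e^{-m/32}\le e^{-8}$. There are at most $2^{(k-1)s+1}$ ranks, and each is too large with probability at most $e^{-ks}$. So (b) fails with probability at most $2^{1-s}$. A given tree of depth $j$ violates (c) or (d) with probability at most $2^{-\lambda_j}$; for (d), note that the tree alone determines $K$. Hence (c) or (d) fails with probability at most $\sum_j2^{-\lambda_j/8}\le1/8$. This proves the claim.

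Fix an outcome satisfying (a)–(d). Let $i$ and the single node of $V_1$ be given by Lemma 4.1. We extend $(i,V_1)$ to a tree of depth $k$ in which every node $\sigma$ has $F_{i,\sigma}(U)=1$. Write
$$A_j=\bigcup_{\sigma\in V_j}\mathrm{crit}(F_{i,\sigma},U),$$
so that $A_1=U$.

Suppose that $V_{j-1}$ has been built. By (b) and (4.3), the outcome of its instance is satisfying, so (c) provides a set $Z'$ of size at most $N_j$. For each $(\sigma,q)\in Z'$, choose one $r$ with $F_{i,(\sigma,q,r)}(U)=1$ and put $(\sigma,q,r)$ in $V_j$. This gives a tree of depth $j$.

Apply (4.3) with $X=U-\{a\}$. It shows that an element $a\in U$ lies in $S_{(\sigma,q)}$ exactly when $F_{i,(\sigma,q,r)}(U-\{a\})=0$ for every $r$. Therefore
$$A_{j-1}\subseteq\bigcup_{z\in Z}S_z\qquad\text{and}\qquad U\cap\bigcup_{z\in Z'}S_z\subseteq A_j .$$
It follows that $|A_{j-1}-A_j|\le2\lambda_{j-1}/\varepsilon_j$.

At depth $k$, every $\tau\in V_k$ is safe for a set disjoint from $B$. So $K$ is disjoint from $B$, and $|K|\le\lambda_k$ by (d). Removing an element $a$ can destroy the safety of $\tau$ only if $\mu_i(\tau,a)=1$, so $A_k\subseteq K$. Altogether,
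$$\frac m8\le|A_1|\le\lambda_k+\sum_{j=2}^k\frac{2\lambda_{j-1}}{\varepsilon_j}\le17k^2s\sum_{j=2}^k2^{g_j}\lambda_{j-1}.$$
The last step uses $2/\varepsilon_j\le16k^2s2^{g_j}$ and $\lambda_k\le4s\lambda_{k-1}$. Substituting $\lambda_{j-1}=2(s+\log n)\prod_{l=2}^{j-1}(8s/g_l)$ completes the proof. ∎

### 4.1 Setting the parameters

Taking every $g_j=2$ already gives $m\le O(s)^{k-1}(s+\log n)$. Larger values in the early passes give the logarithmic factors.

*Proof of Theorem 2:* Let $v=(D/\log D)^{1/(k-1)}$, and suppose that $s<cv\log D$. Since $s\ge\log m\ge\log D$, we have $D\ge v>2^{14}$. In particular, $D=m/(s+\log n)$. Put
$$\gamma=\log(v/2),\qquad g_j=2+(k-j)\gamma .$$
Then $2\le g_j\le(k-1)\log v\le\log D\le s$, so Lemma 4.2 applies.

If $k\ge3$, then $(k-2)\gamma\ge\frac14(k-1)\log v\ge\frac18\log D$. The largest $j-2$ of the numbers $1,\dots,k-2$ have geometric mean at least $((k-2)!)^{1/(k-2)}\ge(k-2)/e$. So for $3\le j\le k$,
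$$\prod_{l=2}^{j-1}\frac{8s}{g_l}\le\left(\frac{8es}{(k-2)\gamma}\right)^{j-2}\le(64ec\,v)^{j-2}\le(v/2)^{j-2}.$$
For $j=2$ the product is empty, so the final bound holds for every $k\ge 2$.

Since $2^{g_j}=4(v/2)^{k-j}$, each term of the sum in Lemma 4.2 is at most $4(v/2)^{k-2}$. Hence
$$D\le272k^2\cdot cv\log D\cdot4(k-1)(v/2)^{k-2}=1088\,c\cdot k^2(k-1)2^{2-k}\cdot D .$$
But $k^2(k-1)2^{2-k}\le13$ for every integer $k\ge2$, and $1088\cdot13<2^{14}$. This is a contradiction. ∎

## 5 Shorter Streams and Uniform Algorithms

*Proof of Theorem 5:* We may assume that $m$ is large and that $s\le t$. We may also assume $k\le\log m$, since otherwise $t\le2\log m\le2s$.

(a) We have $D\ge m/(4kt)$. Since $t\le\sqrt m\log m$, this gives $D\ge m^{1/3}$ for large $m$. By Theorem 2 and the identity $t^k=m(\log m)^{k-2}$,
$$s^{k-1}\ge c^{k-1}D(\log D)^{k-2}\ge\Big(\frac c3\Big)^{k-1}\frac{t^{k-1}}{4k}.$$
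As $(4k)^{1/(k-1)}\le8$, we get $s\ge ct/24$.

(b) Put $n=n_0$, and redefine $W_i(\tau)$ using all words of length *at least* $i$. This makes sense because the transitions do not depend on the position. Properties (P1)–(P3) still hold, and hence so does Lemma 4.1.

Each entry $\mu_i(\tau,b)\in\{0,1,2\}$ is now nondecreasing in $i$. The table $\mu_i$ therefore takes at most $1+2m|Q|^{2k-1}\le2^{3ks}$ different values. In the proof of Lemma 4.2, the events attached to a tree depend on $i$ only through this table. So we may count tables in place of times, and Lemma 4.2 and Theorem 2 hold with $3ks$ in place of $\log n$. Since $3ks\le3kt$, the calculation in (a) applies. ∎

## 6 A Multi-Pass Algorithm with a Clock

Call an interval $I\subseteq[m]$ *overfull* if its symbols occur more than $|I|$ times in total. Our algorithm uses its first pass to find a short overfull interval. The other passes are the standard narrowing procedure.

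**LEMMA 6.1.** *Let $p,d\ge1$ be integers. Given an overfull interval of size at most $R$, a uniform algorithm finds a duplicate in $p$ passes and space $O(d\log(R+1)+R/d^{p-1}+\log m)$.*

*Proof:* In each of the first $p-1$ passes, split the current interval into at most $d$ nearly equal parts. Count the occurrences of each part, stopping each counter at $R+1$, and keep an overfull part. At most $\lceil R/d^{p-1}\rceil$ symbols then remain, and the last pass uses a bit-vector for them. ∎

Taking $R=m$, $p=k$ and $d=\lceil(m/\log m)^{1/k}\rceil$ gives the upper bound quoted after Theorem 5.

For the first pass we adapt the clock algorithm of [GR09, Section 7] from base 2 to base $H$. Let the alphabet be divided into groups numbered $1,\dots,G$, and suppose $n\ge H^G$. Number the positions from 0. Write $i[h]$ for the $h$-th digit of the position $i$ in base $H$, with $i[1]$ the least significant.

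---

**ALGORITHM 1.** FIND A HEAVY GROUP

1. Start at position $i=0$.
2. Store the number $h$ of the group containing the current symbol.
3. If $i[h]=H-1$, return $h$ and ignore the rest of the pass.
4. Otherwise, advance to the next position divisible by $H^{h-1}$, and go to Step 2.

---

**LEMMA 6.2.** *Algorithm 1 uses at most $2G$ states and returns a group whose symbols occur at least $H$ times in total.*

*Proof:* The state consists of $h$ and a flag recording whether the algorithm has returned. It starts with $h=1$, so that Step 2 is triggered at position 0.

We claim that whenever Step 2 is reached at position $i$, each group $h'$ has occurred at least $i[h']$ times strictly before position $i$. This is trivial for $i=0$. Step 4 is entered only when $i[h]<H-1$. It raises digit $h$ by one, sets the lower digits to zero, and leaves the higher digits unchanged. The occurrence of group $h$ at position $i$ accounts for the increase, so the claim is preserved.

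The position strictly increases and stays below $H^G$, so the algorithm returns in Step 3. At that point group $h$ has occurred at least $H-1$ times before the current position, and once at it. ∎

*Proof of Theorem 3:* Let $\Lambda=s+\log n$ and $R=\lceil64D\log D\rceil$. Divide $[m]$ into $G=\lceil m/R\rceil$ intervals of size at most $R$. Put $\beta=\lceil\log(R+2)\rceil$. Since $R+2\le64D^2$, we have $\beta\le9\log D$. Since $m\le D\Lambda$, for $C\ge26$ we get
$$G\beta\le\frac{9\Lambda}{64}+9\log D\le\frac\Lambda2\le\max\{s,\log n\}.$$

If $G\beta\le s$, the first pass finds an overfull interval using $G$ counters of $\beta$ bits. Otherwise $(R+1)^G\le n$, and Algorithm 1 with $H=R+1$ finds one.

Now apply Lemma 6.1 with $p=k-1$ and $d=\lceil D^{1/(k-1)}\rceil$. It uses space $O(D^{1/(k-1)}\log D+\log m)$, which is at most $s$ when $C$ is large enough. ∎

### 6.1 The trade-off

*Proof of Theorem 1:* Theorem 2 gives $s^{k-1}(s+\log n)\ge c^{k-1}m$. So either $s^k$ or $s^{k-1}\log n$ is at least $c^{k-1}m/2$. In both cases $s\ge cM/2$.

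Conversely, $M\ge1$ because $n\le2^m$. If $s\ge M$, then $m/(s+\log n)\le M^{k-1}$, whichever term attains the minimum in $M$. Hence $D^{1/(k-1)}\log D\le2M\log m$, and Theorem 3 applies with $s=\lceil3CM\log m\rceil$. ∎

*Proof of Corollary 4:* Theorem 2 gives $D(\log D)^{k-2}\le(s/c)^{k-1}$. Considering the cases $D\ge\sqrt s$ and $D<\sqrt s$ separately, we get $D=O_k(s^{k-1}/(\log s)^{k-2})$. Therefore
$$s+\log n=\Omega_k\big(m(\log s)^{k-2}/s^{k-1}\big).$$
For $c_k$ small enough, $s$ is at most half of the right side. This proves the lower bound.

For the upper bound, take $\log n=\lceil A\,m(\log s/s)^{k-1}\rceil$ for a large constant $A=A(k)$. With $c_k\le 1<C_k$ we have $\log n\ge s>\log m$, so $n>m$. Moreover,
$$D^{1/(k-1)}\log D\le\max\{2,\ ks/A^{1/(k-1)}\}.$$
Theorem 3 applies once $A$ and $C_k$ are large enough. ∎
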